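# Reconstruction of non-degenerate depth three circuits of arbitrary degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f=T_1+\dots+T_s$, where every $T_i$ is a product of $d$ linear forms in $n$ variables, and let $M=\binom{n+d-1}{d}$ be the number of monomials of degree $d$. Kayal and Saha showed how to recover the terms of a non-degenerate expression of this kind from black-box access to $f$, in polynomial time. They require $n\ge 9d^2$ and $s\le (n/3d)^{d/3}\le M^{1/3}$.

We remove the degree restriction for circuits with random integer coefficients and, more generally, for random integer perturbations of arbitrary integer circuits. One algorithm, whose running time is a fixed polynomial, handles $s\le M^{1/10}$ for all $n$ and $d$ above an absolute constant. It handles $s\le M^{1-\varepsilon}$ once $n$ and $d/n$ exceed a constant depending on $\varepsilon$. This is nearly the entire meaningful range, as no minimal circuit has more than $M$ terms. The algorithm reduces $f$ modulo a prime of order $d/\log(sd)$, reads pairs of factors from singular points of the resulting hypersurface, and lifts the circuit to $\mathbb Q$.

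A second algorithm, which serves as a subroutine in low degree, works over general fields. It contains the theorem of Kayal and Saha as a special case.

## 1 Introduction

In the reconstruction problem, we may evaluate an unknown polynomial at points of our choice, and we must find a small circuit for it. An algorithm is *proper* if its output lies in the same class as the hidden circuit. Already at depth three, a polynomial-time worst-case algorithm would yield sub-exponential time reconstruction of general circuits, by depth reduction [GKKS16]. It is therefore natural to look for algorithms that succeed on most circuits.

**Depth three circuits.** An $(n,d,s)$ homogeneous depth three circuit, or simply a *circuit*, is an expression
$$f=T_1+\dots+T_s,\qquad T_i=\ell_{i1}\ell_{i2}\cdots\ell_{id},$$
where the $\ell_{ij}$ are linear forms in $\mathbf x=(x_1,\dots,x_n)$. We call $T_i$ a term and $s$ the top fan-in. Throughout, $d\ge3$.

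**Previous work.** Improper learning in time $\mathrm{poly}(n,2^d,s)$ follows from [BBB+00, KS03]. In the worst case, a line of work [Shp07, KS09, Sin16, SSV25] has reached quasi-polynomial time for every constant top fan-in.

For large top fan-in, the closest result is that of Kayal and Saha [KS19]. It reconstructs non-degenerate circuits, and hence random ones, in $\mathrm{poly}(n,d,s)$ time when $n\ge 9d^2$ and $s\le(n/3d)^{d/3}$. Their method was extended to sums of powers [GKS20], design polynomials [BDS24] and generalized depth three circuits [BGKS22]. For our model, the last of these needs $n\ge d^4$ and $s\le n^{d/4}$.

For odd $d=2k+1\le n$, Blomenhofer and Lovitz [BL25] decompose generic circuits with $s\le\binom{n+k-1}{k}/\binom dk-\binom dk$ in time $O(n^{3k+1})$. They leave the extension of their construction to even $d$ open.

**Our contribution.** These proper algorithms for large top fan-in all need $d\le n$. Kayal and Saha suggest that degrees up to $2^{o(n)}$ might be tractable [KS19, footnote 10]. We show that for random integer circuits no bound on the degree is needed. The number of variables may even be a constant while $d$ and $s$ grow. In high degree, the admissible top fan-in rises to $M^{1-\varepsilon}$.

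### 1.1 The results

**Notations.** Put
$$M=\binom{n+d-1}{d},\qquad \sigma=2sd^3,\qquad T_{iA}=\prod_{j\in A}\ell_{ij}\quad\text{for }A\subseteq[d].$$
An *integer circuit* is one whose linear forms have integer coefficients. We write $b$ for an integer such that all of them are less than $2^b$ in absolute value.

A *perturbed circuit* is obtained from an arbitrary integer circuit by adding to each of its $nds$ coefficients an independent uniform element of $\{0,\dots,B-1\}$, where $B\ge(nds)^4$. Perturbing the zero circuit gives a uniformly random one.

**Non-degeneracy condition.** A circuit is *$k$-independent* if $1\le k<d/2$ and the $s\binom dk$ polynomials $T_{iA}$ with $|A|=k$ are linearly independent. Non-degeneracy of an integer circuit is defined in two cases.

- *Low degree, $2^d<\sigma$.* We require that $n\ge 2d$ and that the circuit is $k$-independent for the least $k\ge1$ with $\lfloor n/d\rfloor^k\ge s$.
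- *High degree, $2^d\ge\sigma$.* We require conditions (C1)–(C3) of Section 4. They concern the circuit modulo a prime that depends only on $d$ and $s$.

**Theorem 1** (Reconstruction in arbitrary degree). *There is a randomized $\mathrm{poly}(n,d,s,b)$ time algorithm with the following behaviour. Given $n,d,s,b$ and black-box access to the polynomial computed by a non-degenerate integer circuit, it outputs the terms $T_1,\dots,T_s$, in some order, as products of linear forms over $\mathbb Q$.*

*Moreover, for every $\varepsilon>0$ there is a constant $c$ such that, if $n,d\ge c$, a perturbed circuit is non-degenerate with probability at least $1-\frac1{nd}$ in each of the following cases:*

*(a) $s\le M^{1/10}$;*

*(b) $d\ge cn$ and $s\le M^{1-\varepsilon}$;*

*(c) $n\ge cd$ and $s\le M^{1/2-\varepsilon}$.*

The exponent in the running time is an absolute constant, independent of $\varepsilon$. Part (a) assumes no relation between $n$ and $d$.

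The theorem also applies to non-homogeneous circuits whose terms are products of $d$ affine forms, with the constant terms perturbed as well. Indeed, homogenization gives an $(n+1,d,s)$ circuit, and interpolation gives a black-box for it.

**General fields.** In the next theorem, $\mathbb F$ has characteristic $0$ or greater than $d$, and univariate polynomials over $\mathbb F$ can be factored in randomized polynomial time. Over a small finite field we allow queries from an extension. Over $\mathbb Q$, the time is also polynomial in the bit length of the coefficients.

**Theorem 2** (Reconstruction of $k$-independent circuits). *Let $N=\binom{n+k-1}{k}$. Given $n,d,s,k$ and black-box access to the polynomial computed by a $k$-independent circuit over $\mathbb F$, its terms can be recovered in randomized $\mathrm{poly}(N)$ time. If $1\le k<d/2$ and $s\le\lfloor n/d\rfloor^k$, then all circuits outside a hypersurface of degree $ks\binom dk$ are $k$-independent.*

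A circuit with $s\geq 2$ that is non-degenerate in the sense of [KS19] is $k$-independent for their choice of $k$, by their Observation 6.1. For that $k$ we have $N\le ns^2$, by their Remark 1. So Theorem 2 contains their main theorem. It also extends the range to $s\le\lfloor n/d\rfloor^{\lfloor (d-1)/2\rfloor}$. For odd $d$ and generic circuits, this exponent was already reached in [BL25], with a running time that does not decrease with $s$.

### 1.2 Limits of the results

In high degree, our algorithm uses the arithmetic of $\mathbb Z$ and needs exact evaluations. Non-degeneracy is then a congruence condition, whereas in [KS19] and in Theorem 2 it is Zariski-open. In particular, for $d>n$ we make no claim about generic complex circuits, large prime fields, or coefficients drawn from an arbitrary set of integers. We have not tried to optimize the exponent $1/10$.

## 2 Overview of our techniques

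**Making all terms but one vanish.** At a random point of $\mathbb F_p^n$, about $d/p$ factors of each term vanish. The tendency of long products to vanish over a small field underlies the lower bounds of [GK98, GR00]. We create such a field by reducing modulo $p$, with $d/p$ of order $\log(sd)$.

With this choice, every term has at least four vanishing factors at a constant fraction of the points. At an inverse polynomial fraction of the points, this holds for all terms but one, and the exceptional term has exactly two. The Taylor expansion of $f$ at such a point begins with the product of those two factors. Sampling points and factoring quadratic forms therefore reveals which pairs of linear forms share a term. Singular loci were used for reconstruction, in a different way, in [GKQ14].

**Lifting.** The same points show that the map from circuits to Taylor coefficients has an injective differential modulo $p$. Classical Hensel lifting then recovers the circuit over $\mathbb Q$.

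**Reaching $M^{1-\varepsilon}$.** When $d/n$ is large, projective space over $\mathbb F_p$ has at least $M^{1-o(1)}$ points. So there is room for almost $M$ terms to have exceptional points of their own. A second moment argument would lose a square root here. We use higher moments, with a separate bound for linearly dependent tuples of points.

**Low degree.** If $2^d<\sigma$, even $p=2$ is too large. We then arrange the derivatives of order $2k$ in a symmetric matrix $H(\mathbf x)$, which is block diagonal in a hidden basis, with one block per term. Hessians and their higher analogues appear in [Kay11, GKP18], and [BL25] use this matrix when $d=2k+1$. We find the blocks by solving $HX=X^{\top}H$, following Harrison's center [Har75] and the adjoint algebra of [GKS20]. What we add is a proof that, under $k$-independence alone, all solutions are scalar on each block.

## 3 Basic definitions and facts

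The *Taylor coefficients* of $f$ at $\mathbf a$ are the coefficients of $f(\mathbf a+\mathbf x)$. For a non-zero linear form $u$, we write $[u]$ for its class up to scaling.

**Fact 1** (Derivatives). *In characteristic $0$ or greater than $d$, an order $j$ partial derivative of a degree $d$ black-box polynomial can be evaluated in time $\mathrm{poly}(n,d,2^j)$.*

Interpolation gives a black-box for the degree $j$ part $f_j$ of $f(\mathbf a+\mathbf x)$. The derivative at $\mathbf a$ in directions $\mathbf v_1,\dots,\mathbf v_j$ is $\sum_{S\subseteq[j]}(-1)^{j-|S|}f_j(\sum_{t\in S}\mathbf v_t)$.

**Fact 2** (Dependencies and factors). *The linear dependencies among black-box polynomials, and the factors of a black-box product of pairwise non-proportional linear forms, can be found in randomized polynomial time.*

The first part follows from the Schwartz–Zippel lemma (see [KS19, Fact 2]). The second is a case of [KT90].

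**Fact 3** (Quadratic forms). *In time $\mathrm{poly}(n,p)$, one can write a quadratic form $Q$ over $\mathbb F_p$ as a product of two independent linear forms, or report that this is impossible.*

After scaling and a change of variables, a non-zero $Q$ is monic in $x_1$. We seek $Q=(x_1+u)(x_1+v)$ with $u\ne v$ free of $x_1$. Try every index $j$ and every pair of distinct values for the coefficients $u_j,v_j$. The coefficients of $x_1x_l$ and $x_jx_l$ in $Q$ then determine all other $u_l,v_l$, and the result can be checked.

**Fact 4** (Rational reconstruction [GG13, Section 5.10]). *Suppose a fraction has numerator and denominator at most $h$ in absolute value, and its denominator is prime to $p$. Then it can be recovered in polynomial time from its residue modulo any $p^t>2h^2$.*

## 4 Circuits of arbitrary degree: Proof of Theorem 1

This section proves the algorithmic statement. The probability bounds are proved in Appendix A.

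**The low degree case.** Let $w=\lfloor n/d\rfloor\ge2$, and let $k$ be as in the non-degeneracy condition. Then $k<d/2$ and $w^k\le ws$, so
$$\frac{N}{\binom dk}=\prod_{j=0}^{k-1}\frac{n+j}{d-j}\le(2w+3)^k\le w^{3k}\le(ns)^3 .$$
Since $\binom dk\le2^d<\sigma$, Theorem 2 gives the required algorithm. From now on, assume $2^d\ge\sigma$.

**The prime.** Let $p$ be the largest prime with $(1-1/p)^{-d}\ge\sigma$. It exists because $2$ satisfies this inequality. Put
$$E=(1-1/p)^{-d},\qquad \gamma=\frac1{4p^2E},\qquad R=\left\lceil\gamma^{-1}\ln(10sd^2)\right\rceil .$$

**Observation 4.1.** *Let $p'$ be the next prime after $p$. Then*
$$\frac d{2\ln\sigma}<p\le d,\qquad E\le\sigma^2,\qquad E\le\sigma^{p'/(p-1)}.$$
*In particular, $R=\mathrm{poly}(d,s)$.*

*Proof.* For $q\ge2$ we have $1/q\le-\ln(1-1/q)\le1/(q-1)$. Hence
$$d/p'<\ln\sigma\le\ln E\le d/(p-1).$$
Bertrand's postulate gives $p'\le2p-1$, and $\ln\sigma>2$. The bounds on $p$ and the last bound on $E$ follow. Finally, $p'\le 2p-1$ implies $(1-1/p')^2\le1-1/p$, so $E\le(1-1/p')^{-2d}<\sigma^2$. □

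**Notations.** The following definitions refer to the circuit reduced modulo $p$. A *point* is an element of $\mathbb P^{n-1}(\mathbb F_p)$. By homogeneity, the choice of representative does not matter.

- A *triple* $(i;j,j')$ consists of $i\in[s]$ and an unordered pair of distinct $j,j'\in[d]$.
- A point *isolates* this triple if $\ell_{ij}$ and $\ell_{ij'}$ are exactly the factors of $T_i$ that vanish there, and at least four factors of every other term vanish there.
- A point $\mathbf a$ is a *crossing* if $f(\mathbf a+\mathbf x)=u(\mathbf x)v(\mathbf x)+(\text{terms of degree}\ge3)$ for independent linear forms $u,v$ over $\mathbb F_p$. Its *label* is $\{[u],[v]\}$.
- $L_i$ is the set of classes of the non-zero factors of $T_i$. The graph $G$ is the union of the cliques on $L_1,\dots,L_s$.
- A crossing is *spurious* if its label is not an edge of $G$.

The circuit is **non-degenerate** if the following hold.

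**(C1)** Every $L_i$ has $d$ elements, $|L_i\cap L_{i'}|\le1$ for $i\ne i'$, and every triangle of $G$ lies in some $L_i$.

**(C2)** Every triple is isolated by at least a $\gamma$ fraction of the points.

**(C3)** At most a $\frac1{10R}$ fraction of the points are spurious crossings.

**Algorithm 1** Reconstruction in high degree

> **Input:** Black-box access to $f$, computed by a non-degenerate integer circuit with $2^d\ge\sigma$.
>
> **Output:** The terms of the circuit.
>
> 1. Sample $R$ independent uniform points. Form the graph whose edges are the labels of the crossings among them, and extract $L_1,\dots,L_s$.
> 2. Solve a linear system to obtain the terms modulo $p$.
> 3. Lift the terms modulo a large power of $p$, and apply rational reconstruction.

Represent the sampled points by vectors in $\{0,\dots,p-1\}^n$. For a polynomial $g$, let $\Phi(g)$ be the list of its Taylor coefficients of order at most two at these vectors. The integer vector $\Phi(f)$ is computed by Fact 1 over $\mathbb Q$. No further queries are needed.

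### 4.1 Step 1: Finding the factors modulo $p$

Call the sample *good* if it isolates every triple and contains no spurious crossing. By (C2) and (C3), it fails to be good with probability at most
$$\tfrac12sd^2e^{-\gamma R}+\tfrac1{10}\le\tfrac3{20}.$$
Assume that it is good.

The crossings in the sample and their labels are found from $\Phi(f)\bmod p$ by Fact 3. A point that isolates $(i;j,j')$ is a crossing with label $\{[\ell_{ij}],[\ell_{ij'}]\}$. So the graph of labels is exactly $G$.

By (C1), an edge of $G$ lies in a unique $L_i$, and this $L_i$ consists of the two endpoints and their common neighbours. Running over all edges gives $L_1,\dots,L_s$.

### 4.2 Step 2: Finding the terms modulo $p$

The *pivot* of $\ell_{ij}$ is the first variable whose coefficient is not divisible by $p$. Let $u_{ij}$ be $\ell_{ij}$ divided by this coefficient. Then $T_i=\lambda_i\prod_ju_{ij}$, where $\lambda_i$ is an integer prime to $p$. Step 1 has determined the pivots and all $u_{ij}\bmod p$.

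Let $\mathbf z^*$ be the vector consisting of the $\lambda_i$ and the non-pivot coefficients of the $u_{ij}$. Its entries are fractions with denominators prime to $p$. Their numerators and denominators are at most $2^{bd}$ in absolute value. Treating these entries as variables $\mathbf z$ gives a polynomial map with integer coefficients,
$$\Psi(\mathbf z)=\Phi\Big(\sum_i\lambda_i\prod_ju_{ij}\Big),\qquad\text{with }\Psi(\mathbf z^*)=\Phi(f).$$
Let $J$ be its Jacobian matrix at $\mathbf z^*$, reduced modulo $p$. The following claim is proved in Section 6.

**Claim 4.1.** *If the sample is good, the columns of $J$ are linearly independent over $\mathbb F_p$.*

The vectors $\Phi(\prod_ju_{ij})\bmod p$ are known, and they are the columns of $J$ that belong to the $\lambda_i$. Hence the linear system $\sum_i\lambda_i\Phi(\prod_ju_{ij})\equiv\Phi(f)\pmod p$ determines every $\lambda_i\bmod p$. We now know $\mathbf z^*\bmod p$, and so also $J$.

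### 4.3 Step 3: Lifting to $\mathbb Q$

Suppose we have an integer vector $\mathbf z\equiv\mathbf z^*\pmod{p^t}$, where $t\ge1$. Write $\mathbf z^*=\mathbf z+p^t\mathbf y$. Expanding $\Psi$ around $\mathbf z$ gives
$$J\,\mathbf y\equiv p^{-t}\big(\Phi(f)-\Psi(\mathbf z)\big)\pmod p .$$
By Claim 4.1, this determines $\mathbf y\bmod p$, and hence $\mathbf z^*\bmod p^{t+1}$. After $2bd+1$ rounds, Fact 4 gives $\mathbf z^*$.

Both $\Psi$ and $J$ are evaluated by multiplying affine forms and discarding monomials of degree above two. The systems have $O(Rn^2)$ equations and $O(nds)$ unknowns, and all numbers have polynomial bit length. So Algorithm 1 runs in time $\mathrm{poly}(n,d,s,b)$ and succeeds with probability at least $17/20$.

## 5 Circuits over general fields: Proof of Theorem 2

The statement about a hypersurface is Claim A.1. Here we give the algorithm.

Let $m=s\binom dk$. Since $k$-independence forces $m\le N$, each of $n,d,s,2^k$ is at most $N$. Define the $N\times N$ matrix
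$$H_f=(\partial^{\alpha+\beta}f)_{|\alpha|=|\beta|=k}.$$
Let $W$ be the constant $m\times N$ matrix with entries $W_{(i,A),\alpha}=\partial^\alpha T_{iA}$, where $|A|=k$. It has rank $m$, by $k$-independence.

Let $K$ be the matrix indexed by the $k$-subsets of $[d]$, with $K_{A,A'}=1$ if $A\cap A'=\emptyset$ and $0$ otherwise. Let $\Lambda_i=\mathrm{diag}(T_{iA})_{|A|=k}$. The product rule gives
$$\partial^{\alpha+\beta}T_i=\sum_{A\cap A'=\emptyset}(\partial^\alpha T_{iA})(\partial^\beta T_{iA'})\,\frac{T_i}{T_{iA}T_{iA'}},$$
where $A,A'$ range over $k$-subsets. In matrix form,
$$H_f=W^\top DW,\qquad D=\mathrm{diag}(D_1,\dots,D_s),\qquad D_i=T_i\,\Lambda_i^{-1}K\Lambda_i^{-1}.\tag{1}$$
Let $\Delta_i$ be the coordinate projection onto the $i$-th block. The next two claims are proved in Section 6.

**Claim 5.1.** *The matrix $K$ is invertible, and no entry of $K^{-1}$ is zero.*

**Claim 5.2.** *A matrix $Y\in\mathbb F^{m\times m}$ satisfies $DY=Y^\top D$ if and only if it is a linear combination of $\Delta_1,\dots,\Delta_s$.*

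**Algorithm 2** Reconstruction of $k$-independent circuits

> 1. At a random point $\mathbf a$, find a maximal set $I$ of independent columns of $H_f(\mathbf a)$. Let $H(\mathbf x)$ be the principal submatrix of $H_f(\mathbf x)$ indexed by $I$.
> 2. Compute the space of constant matrices $X$ with $H(\mathbf x)X=X^\top H(\mathbf x)$.
> 3. Compute the spectral projections $\Pi_1,\dots,\Pi_s$ of a random element of this space.
> 4. From each $\Pi_i$, obtain a black-box for a term and factor it.

**Analysis of Algorithm 2.** The entries of $H_f$ are available by Fact 1. With high probability no $\ell_{ij}$ vanishes at $\mathbf a$, so $D(\mathbf a)$ is invertible. By (1), the columns of $H_f(\mathbf a)$ then satisfy the same linear relations as those of $W$. Thus the submatrix $W_I$ formed by the columns in $I$ is square and invertible, and $H=W_I^\top DW_I$.

Step 2 is an application of Fact 2. With $Y=W_IXW_I^{-1}$, its equation becomes $DY=Y^\top D$. By Claim 5.2, the solution space is spanned by the matrices $W_I^{-1}\Delta_iW_I$. A random element has $s$ distinct eigenvalues, all in $\mathbb F$, with high probability. So, up to reordering, $\Pi_i=W_I^{-1}\Delta_iW_I$.

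For Step 4, multiply the rows of $H_f(\mathbf a)$ indexed by $I$ on the left by $H(\mathbf a)^{-1}$. This yields $\Gamma=W_I^{-1}W$, and
$$\Gamma^\top H\,\Pi_i\,\Gamma=W^\top D\Delta_iW=H_{T_i}.$$
We can therefore evaluate all derivatives of $T_i$ of order $2k$. As in [KS19, Section 4.3], Euler's identity gives a black-box for
$$T_i=\frac{(d-2k)!}{d!}\sum_{|\alpha|=2k}\binom{2k}{\alpha}\mathbf x^\alpha\,\partial^\alpha T_i .$$
We factor it by Fact 2. Every step takes $\mathrm{poly}(N)$ time.

## 6 Proofs of three claims from Sections 4 and 5

### 6.1 Proof of Claim 4.1

We work over $\mathbb F_p$. A vector in the kernel of $J$ consists of scalars $\xi_i$ and linear forms $\delta_{ij}$ with zero pivot coefficient. It satisfies $\Phi(F_1+\dots+F_s)=0$, where
$$F_i=\xi_i\prod_ju_{ij}+\lambda_i\sum_j\delta_{ij}\prod_{l\ne j}u_{il}.$$

Let $\mathbf a$ be a sampled point that isolates $(i;j,j')$. For $i'\ne i$, each summand of $F_{i'}$ omits at most one factor of $T_{i'}$, so it vanishes to order at least three at $\mathbf a$. Hence $F_i$ also vanishes to order at least three at $\mathbf a$.

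Abbreviate $u=u_{ij}$, $v=u_{ij'}$, $\delta=\delta_{ij}$ and $\delta'=\delta_{ij'}$. Then
$$F_i=uv\,g+(\delta v+\delta'u)\,h,$$
where $g$ is a polynomial and $h=\lambda_i\prod_{l\ne j,j'}u_{il}$ is non-zero at $\mathbf a$.

The linear part of $F_i(\mathbf a+\mathbf x)$ is $h(\mathbf a)(\delta(\mathbf a)v+\delta'(\mathbf a)u)$. Since $u$ and $v$ are independent by (C1), we get $\delta(\mathbf a)=\delta'(\mathbf a)=0$. The vanishing of the quadratic part now reads
$$g(\mathbf a)\,uv+h(\mathbf a)(\delta v+\delta'u)=0 .$$
So $u$ divides $\delta v$, and $\delta$ is a scalar multiple of $u$. Comparing pivot coefficients gives $\delta=0$.

Every triple is isolated by the sample, so all $\delta_{ij}$ are zero. Then $F_i=\xi_i\prod_ju_{ij}$. The product vanishes to order exactly two at $\mathbf a$, so $\xi_i=0$. □

### 6.2 Proof of Claim 5.1

Invertibility is classical [Got66], but we need the entries of the inverse. Let $a=d-2k\ge1$, and write $(y)_t=y(y-1)\cdots(y-t+1)$. Define
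$$K'_{S,A'}=\frac{(-a)_t}{(k)_t\binom{d-k}{k}},\qquad t=|S\cap A'|.$$
This is a quotient of products of non-zero integers of absolute value at most $d$. It is therefore a well-defined non-zero element of $\mathbb F$, and it suffices to check that $KK'$ is the identity over $\mathbb Q$.

Fix $A,A'$ and let $r=|A'\setminus A|$. The number of $k$-sets $S$ that are disjoint from $A$ and meet $A'$ in $t$ elements is
$$\binom rt\binom{d-k-r}{k-t}=\binom rt\binom{d-k}k\frac{(k)_t\,(a)_{r-t}}{(d-k)_r}.$$
By Vandermonde's identity for falling factorials,
$$(KK')_{A,A'}=\frac1{(d-k)_r}\sum_{t=0}^r\binom rt(a)_{r-t}(-a)_t=\frac{(0)_r}{(d-k)_r}.$$
This equals $1$ if $r=0$ and $0$ otherwise. □

### 6.3 Proof of Claim 5.2

Combinations of the $\Delta_i$ clearly satisfy the equation. For the converse we use two consequences of $k$-independence:

- the factors of one term are pairwise non-proportional;
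- two different terms share fewer than $k$ factors, up to scaling.

If either failed, two of the $T_{iA}$ would be proportional.

Rewrite the equation as $YD^{-1}=D^{-1}Y^\top$, where $D_i^{-1}=\Lambda_iK^{-1}\Lambda_i/T_i$. Comparing the entries in position $((i,A),(i',A'))$ and clearing denominators gives
$$g\cdot T_{i,[d]\setminus A}=g'\cdot T_{i',[d]\setminus A'},\qquad g=\sum_{|S|=k}Y_{(i,A),(i',S)}\,(K^{-1})_{S,A'}\,T_{i'S},\tag{2}$$
for some form $g'$ of degree $k$. We fix $i,A,i'$ and choose $A'$ suitably.

*Case 1: $i\ne i'$.* Choose $A'$ to contain the positions of all factors that $T_{i'}$ shares with $T_i$. Then $T_{i',[d]\setminus A'}$ is coprime to $T_i$, so it divides $g$. Its degree is $d-k>k$, which forces $g=0$. By $k$-independence and Claim 5.1, $Y_{(i,A),(i',S)}=0$ for all $S$.

*Case 2: $i=i'$.* Choose $A'$ disjoint from $A$. Equation (2) becomes $g\,T_{iA'}=g'\,T_{iA}$, and $T_{iA}$ is coprime to $T_{iA'}$. So $g$ is a scalar multiple of $T_{iA}$. As before, $Y_{(i,A),(i,S)}=0$ for all $S\ne A$.

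Thus $Y$ is diagonal, and so it commutes with $D^{-1}$. No entry of $D_i^{-1}$ is zero, so the diagonal of $Y$ is constant on each block. □

## A Non-degeneracy of perturbed circuits

We prove the second statement of Theorem 1. Fix $\varepsilon$. Every $o(\cdot)$ below refers to $c\to\infty$ and is uniform over the admissible $n,d,s$.

Put $x=d/(n-1)$ and $g=\ln(e(1+x))$. The usual estimates for binomial coefficients give
$$\ln M\le g\,(n-1),\qquad M\le\big(e(1+n/d)\big)^d,\qquad nd\le M^{o(1)}.\tag{3}$$
For the last one, note that $M\ge(\max(n-1,d)/h)^h$ for every positive integer $h\le\min(n-1,d)$.

### A.1 Low degree

**Claim A.1.** *If $1\le k<d/2$ and $s\le\lfloor n/d\rfloor^k$, then some $m\times m$ minor of $W$ is a non-zero polynomial, of degree $km$, in the coefficients of the circuit.*

*Proof.* Work over the algebraic closure. Take $d$ disjoint groups of $\lfloor n/d\rfloor$ variables, and consider only circuits in which $\ell_{ij}$ uses the $j$-th group.

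For a fixed $A$, we can make $T_{1A},\dots,T_{sA}$ distinct monomials. Their independence is therefore a non-empty open condition, and some circuit satisfies it for all $A$ at once. Different sets $A$ give different multidegrees, so this circuit is $k$-independent. □

Suppose $2^d<\sigma$, so that $s\ge2^{(1-o(1))d}$. Let $w=\lfloor n/d\rfloor$.

- In case (a), (3) gives $e(1+n/d)\ge2^{10-o(1)}$. So $w\ge300$ and $e(1+n/d)\le w^2$. Hence $s\le w^{d/5}$.
- Case (b) cannot occur, since there $\ln s\le\ln M\le dg/x=o(d)$.
- In case (c), $e(1+n/d)=w^{1+o(1)}$. Hence $s\le w^{(1/2-\varepsilon+o(1))d}$.

Thus $w\ge2$, and the least $k\ge1$ with $w^k\ge s$ is less than $d/2$. The minor in Claim A.1 has degree $km\le\frac d2\,s\,2^d<s^2d^4$. By the Schwartz–Zippel lemma, it vanishes at a perturbed circuit with probability at most $s^2d^4/B\le n^{-4}\le\frac1{nd}$.

### A.2 High degree

Suppose $2^d\ge\sigma$. Modulo $p$, a perturbed circuit is within statistical distance
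$$nds\cdot p/B\le(nds)^{-2}$$
of a uniformly random circuit over $\mathbb F_p$. So it suffices to show that a uniformly random circuit violates (C1)–(C3) with probability at most $\frac1{2nd}$. The next three claims refer to this uniform distribution. Let $P\ge p^{n-1}$ be the number of points.

**Claim A.2.** *Condition (C1) fails with probability at most $4\beta$, where $\beta=sd^2/p^{n-1}$.*

*Proof.* We may assume $\beta\le1$. Some factor is zero with probability at most $\beta$. Two specified factors are non-zero and proportional with probability at most $p^{1-n}$, and these events are independent for disjoint pairs of positions.

Hence some term has two proportional non-zero factors with probability at most $\beta$. Some two terms share two classes with probability at most $\beta^2$.

A triangle that lies in no $L_i$ has its edges in three different terms. This requires three disjoint proportional pairs among those terms, which has probability at most $s^3d^6p^{3(1-n)}=\beta^3$. □

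**Claim A.3.** *A fixed point is a spurious crossing with probability at most $p^{7-n}$. Hence (C3) fails with probability at most $10Rp^{7-n}$.*

*Proof.* Fix $\mathbf a$ and condition on all the values $\ell_{ij}(\mathbf a)$. The forms remain independent, and each is uniform on an affine space of size $p^{n-1}$.

Suppose first that some $T_i$ has at most one factor vanishing at $\mathbf a$. Choose $j$ so that all factors of $T_i$ other than $\ell_{ij}$ are non-zero at $\mathbf a$. The linear part of $f(\mathbf a+\mathbf x)$ is a fixed non-zero multiple of $\ell_{ij}$ plus a form independent of $\ell_{ij}$. It is zero with probability at most $p^{1-n}$.

Now suppose that every term has at least two vanishing factors, and that $t$ terms have exactly two. The quadratic part of $f(\mathbf a+\mathbf x)$ is
$$Q=\sum_{h=1}^t\alpha_hv_hw_h,$$
where the $\alpha_h$ are fixed non-zero scalars and the $v_h,w_h$ are independent uniform forms vanishing at $\mathbf a$. If $t\le1$, the point is not a spurious crossing.

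Let $t\ge2$, and write $Q=\alpha_1v_1w_1+Q_1$. If $Q_1=0$, then $v_2w_2$ equals a form determined by the other summands. By unique factorization, this has probability at most $2p\cdot p^{1-n}$.

Fix $Q_1\ne0$. If $Q$ is a product of two linear forms, then $Q_1$ is a polynomial in at most four linear forms. So we may assume that $Q_1\in\mathbb F_p[V]$ for a fixed space $V$ of linear forms with $\dim V\le4$.

If $v_1,w_1$ are independent modulo $V$, take them and a basis of $V$ as variables. Then $Q$ has degree one in $v_1$, with coprime coefficients $\alpha_1w_1$ and $Q_1$, so it is irreducible. The forms $v_1,w_1$ are dependent modulo $V$ with probability at most $(p^4+p^5)p^{1-n}$.

The total is at most $(2p+p^4+p^5)p^{1-n}\le p^{7-n}$. The second statement follows from Markov's inequality. □

**Claim A.4.** *Let $\eta$ be the probability that a fixed triple is isolated by fewer than $\gamma P$ points. Then $\eta\le2/(\gamma P)$. Moreover, if $r\ge1$ is an integer, $p\ge4r$ and $\gamma P\ge1$, then*
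$$\eta\le C_r\left((\gamma P)^{-r}+\frac{E^{4r^2/p}\,p^{6r}}{P}\right),$$
*where $C_r$ depends only on $r$.*

*Proof.* Let the triple be $(i;j,j')$. Let $X_{\mathbf a}$ be the indicator that $\mathbf a$ isolates it, and let $X=\sum_{\mathbf a}X_{\mathbf a}$.

A given term has at most three vanishing factors at $\mathbf a$ with probability
$$\tau=E^{-1}\sum_{l=0}^3\binom dl(p-1)^{-l}\le\frac{d^3}E\le\frac1{2s}.$$
Put $\theta=(1-1/p)^{d-2}\ge1/E$. Then
$$\rho:=\mathbb E X_{\mathbf a}=p^{-2}\,\theta\,(1-\tau)^{s-1}\ge\frac\theta{2p^2}\ge2\gamma .\tag{4}$$
Let $\mu=\rho P\ge 2\gamma P$, so that $\eta\le\Pr[|X-\mu|\ge\mu/2]$.

A uniform form takes independent values at linearly independent points. So the $X_{\mathbf a}$ are mutually independent on any linearly independent set of points. In particular they are pairwise independent, and Chebyshev's inequality gives $\eta\le4/\mu\le2/(\gamma P)$.

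For the second bound, consider any set $S$ of $t\le2r$ distinct points, possibly dependent. By Bonferroni's inequality and $t/p\le1/2$, a uniform form vanishes nowhere on $S$ with probability at most
$$1-\frac tp+\frac{t^2}{2p^2}\le\Big(1-\frac tp\Big)\Big(1+\frac{t^2}{p^2}\Big)\le\Big(1-\frac1p\Big)^te^{4r^2/p^2}.$$
If all points of $S$ isolate the triple, then the other $d-2$ factors of $T_i$ vanish nowhere on $S$. Put $\kappa=e^{4r^2d/p^2}\le E^{4r^2/p}$. By (4),
$$\mathbb E\prod_{\mathbf a\in S}X_{\mathbf a}\le\kappa\,\theta^t\le\kappa\,(2p^2\rho)^t .$$
Applying this to every subset of $S$ gives
$$\mathbb E\prod_{\mathbf a\in S}(X_{\mathbf a}+\rho)\le\kappa\,(3p^2\rho)^t.\tag{5}$$

Now expand
$$\mathbb E(X-\mu)^{2r}=\sum_{\mathbf a_1,\dots,\mathbf a_{2r}}\mathbb E\prod_{h=1}^{2r}(X_{\mathbf a_h}-\rho),$$
and group the tuples by their set $S$ of distinct points. Each $S$ arises from at most $(2r)^{2r}$ tuples. Since $|X_{\mathbf a}-\rho|\le1$, each product is at most $\prod_{\mathbf a\in S}(X_{\mathbf a}+\rho)$ in absolute value. Let $t=|S|$.

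*Independent sets.* The expectation is zero unless every point occurs at least twice, which forces $t\le r$. It is then at most $(2\rho)^t$ in absolute value. There are at most $P^t$ such sets.

*Dependent sets.* One point lies in the span of the others, so there are at most $P^{t-1}p^t$ such sets. We bound each expectation by (5).

Altogether,
$$\mathbb E(X-\mu)^{2r}\le(2r)^{2r}\left(\sum_{t=1}^{r}(2\mu)^t+\frac\kappa P\sum_{t=1}^{2r}(3p^3\mu)^t\right).$$
Divide by $(\mu/2)^{2r}$ and use $\mu\ge\gamma P\ge1$. Markov's inequality gives the claim. □

**Setting the parameters.** Let $\zeta$ be the probability that one of (C1)–(C3) fails. We have $p\le d$, $s\le E$, $s\le M$ and $d\le M^{o(1)}$. So the three claims give
$$\zeta\le\frac{E\cdot M^{o(1)}}{p^{n-1}}+sd^2\eta .\tag{6}$$
With $\eta\le2/(\gamma P)$ and $E\le\sigma^2$, this implies
$$\zeta\le\frac{s^3M^{o(1)}}{p^{n-1}}.\tag{7}$$

*Case (a).* For large $c$ we have $\ln\sigma\le\frac18\ln M$. So $p>4x/g$, by Observation 4.1 and (3).

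If $x\ge1$, then $g\le1+\sqrt x\le2\sqrt x$. Hence $p\ge2\sqrt x$ and $p^3\ge8x\ge e(1+x)$. If $x<1$, then $p^3\ge8\ge e(1+x)$ as well. Thus $p^{n-1}\ge M^{1/3}$, and (7) gives $\zeta\le M^{-1/30+o(1)}$.

*Case (b).* For large $c$ we have $\sigma\le M$, so $p>x/(2g)$. Since $x\ge c$, it follows that $p\to\infty$ and $\ln p\ge(1-o(1))g$. By (3),
$$P\ge p^{n-1}\ge M^{1-o(1)}.$$
The prime number theorem gives $p'/(p-1)=1+o(1)$. So $E\le M^{1-\varepsilon+o(1)}$ by Observation 4.1, and $\gamma P\ge M^{\varepsilon-o(1)}$.

Apply the second bound of Claim A.4 with $r=\lceil1/\varepsilon\rceil$. Both $E^{4r^2/p}$ and $p^{6r}$ are $M^{o(1)}$, so $\eta\le M^{-1+o(1)}$. Now (6) gives $\zeta\le M^{-\varepsilon+o(1)}$.

*Case (c).* By (3), $\ln M=o(n)$. So $p^{n-1}\ge2^{n-1}\ge M^2$ for large $c$, and (7) gives $\zeta\le M^{-1/2+o(1)}$.

Since $nd\le M^{o(1)}$, in each case $\zeta\le\frac1{2nd}$ once $c$ is large enough. This completes the proof of Theorem 1. □
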